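\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Approximability of the Most Significant Bicluster under Exact $p$-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximability of the Most Significant Bicluster}
\institute{}
\maketitle

\begin{abstract}
Given a bipartite graph on $n$ vertices, the {\it significance} of a bicluster is minus the logarithm of the probability that a random graph has at least as many edges there. Tan showed that a linear proxy for this quantity, used in the SAMBA model, is $n^{\epsilon}$-inapproximable unless $\mathsf{RP=NP}$. We ask how well the significance itself can be approximated. In the simple SAMBA model, where the random graph has the observed density $p\le 1/2$, we give an $O(\sqrt n)$-approximation. If the edge probabilities are fitted to the degrees, are bounded away from 1, and are at least a constant times the Chung--Lu probabilities, we give a randomized $\tilde O(n^{1/3})$-approximation. Assuming the Small Set Expansion Hypothesis and $\mathsf{RP\ne NP}$, both exponents are optimal, while the proxy is $n^{1-\epsilon}$-inapproximable. Without any hypothesis, we show that: 1) both problems are $\mathsf{NP}$-hard to approximate within every constant; and 2) a randomized algorithm can beat the exponent $1/2$ if and only if one can beat the trivial exponent 1 for maximum weighted edge biclique with weights $\pm1$.
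\end{abstract}

\section{Introduction}

Let $G=(V_1,V_2,E)$ be a bipartite graph whose edges record which genes respond under which conditions. A {\it bicluster} is a set $H=S\times T$ with $S\subseteq V_1$ and $T\subseteq V_2$. The SAMBA method of Tanay, Sharan and Shamir \cite{TSS} looks for biclusters that are too dense to be explained by chance. Its simple model measures this by a binomial tail probability $p(H)$, which is then replaced by the upper bound
$$p^*(H)=2^{|H|}p^{e}(1-p)^{|H|-e},$$
where $p$ is the density of $G$ and $e$ is the number of edges in $H$. Since $-\log p^*(H)$ is a sum of edge weights, maximizing it is a maximum weighted edge biclique problem. This problem, written $\mathcal S$-MWEB, asks for a submatrix of largest sum in a matrix with entries in $\mathcal S$. Tan \cite{Tan} proved that $\{-1,1\}$-MWEB and the maximization of $-\log p^*$ are $n^\epsilon$-inapproximable for some $\epsilon>0$ unless $\mathsf{RP=NP}$.

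The bound $p^*$ can be far from the truth. For $p=1/4$, a large bicluster of density $1/3$ has $p^*(H)>1$, although $p(H)$ is exponentially small in $|H|$. So Tan's theorem does not decide whether small $p$-values are hard to find. That is the problem studied here.

Throughout, $n=|V_1|+|V_2|$, $\eta=\max\{|V_1|,|V_2|\}$, $m=|E|\ge1$ and $d=m/\eta$. The degree of $u$ is $d_u$, the maximum degree is $\Delta$, and $A$ is the biadjacency matrix. For a matrix $X$, the sum of its entries in $H$ is $X(H)$.

\begin{definition}{\bf Most Significant Bicluster (MSB)}

\noindent{\bf Instance:} A graph $G$ and a rational matrix $P$ of one of two kinds.

\noindent{\it Simple model:} every entry of $P$ is $p=m/(|V_1||V_2|)$, and $p\le1/2$.

\noindent{\it Refined model:} $P$ has the same row and column sums as $A$, and
\begin{equation}\label{fit}
\kappa\, d_ud_v/m\le P_{uv}\le1-\kappa
\end{equation}
for a fixed constant $\kappa\in(0,1/2]$.

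\noindent{\bf Question:} Let $\tilde A$ have independent $0/1$ entries with mean $P$. Find a bicluster $H$ maximizing $\sig(H)=-\ln\Pr\{\tilde A(H)\ge A(H)\}$. The maximum is denoted by $\OPT$.
\end{definition}

Condition (\ref{fit}) is our addition to the refined model described in \cite{Tan}. It holds for the Chung--Lu choice $P_{uv}=d_ud_v/m$ whenever these numbers are at most $1-\kappa$. A regular graph with $P_{uv}=p\le1/2$ is an instance of both models. As in Tan's hardness theorems, the size of $H$ is unrestricted. Tail probabilities can be computed exactly by dynamic programming, so we can compare candidate solutions and boost the success probability of a randomized algorithm.

Our main result is that MSB can be approximated within $\tilde O(1+d^{1/2})$ in the simple model and within $\tilde O(\Delta^{1/3})$ in the refined model, where $\tilde O$ hides powers of $\log n$. Both exponents are optimal, for every polynomial growth rate of the degree, if the Small Set Expansion Hypothesis (SSEH) holds and $\mathsf{RP\ne NP}$. Under the same assumptions the proxy $-\log p^*$ is $n^{1-\epsilon}$-inapproximable, so linearizing the objective makes the problem polynomially harder. Two further results need no hypothesis. MSB is $\mathsf{NP}$-hard to approximate within any constant. Moreover, improving the exponent $1/2$ is {\it equivalent}, for randomized algorithms, to approximating $\{-1,1\}$-MWEB within $O(n^{1-\epsilon})$ for some $\epsilon>0$.

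The closest earlier work, besides \cite{Tan}, is Manurangsi's proof that maximum edge biclique is $n^{1-\epsilon}$-inapproximable under the same two assumptions \cite{Man}, which we use. Tail probabilities are used to score patterns in \cite{Sha,Lee}. Ma and Wu \cite{MW} prove average-case hardness of detecting a submatrix in Gaussian noise, assuming that planted clique is hard. Barbarino, Gillis and Sossa \cite{BGS} prove that it is $\mathsf{NP}$-hard to compute exactly a continuous relative of the quantity $\sigma$ in Sect.~3. We know of no earlier worst-case approximation ratio or inapproximability result for MSB.

Section 2 gives the algorithms and Sect.~3 the lower bounds. Section 4 applies the same tools to $p^*$ and to $\{-1,1\}$-MWEB. Section 5 lists open questions.

\section{Approximating the Most Significant Bicluster}

Let $M=A-P$, and call $M(H)$ the {\it excess} of $H$. The algorithms exploit the fact that $P$ is fitted to the data: a deficit in one bicluster forces an excess in a complementary one. This lets us use algorithms that cannot control the sign of what they find.

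\subsection{Two Lemmas}

Put $\ell(H)=M(H)^2/(2A(H))$ if $M(H)>0$, and $\ell(H)=0$ otherwise.

\begin{lemma}\label{tail}
Let $D=M(H)$ and $\mu=P(H)$. Then $\sig(H)\ge\ell(H)$. If $D\le0$, then $\sig(H)\le\ln2$. If $D>0$, then
$$\sig(H)\le
\begin{cases}
2+4\min\{D\ln(1/p),\,D^2/\mu\}&\text{in the simple model,}\\
2+O(\log n)\min\{D,\,D^2/\mu\}&\text{in the refined model.}
\end{cases}$$
\end{lemma}
\begin{proof}
The lower bound is the Chernoff bound, since $A(H)=\mu+D$. For the rest we use a theorem of Jogdeo and Samuels \cite{JS}: if a sum of independent Bernoulli variables has an integer mean, then the mean is a median. If $D\le0$, lower the probabilities until the mean is $A(H)$. This shows that the tail probability is at least $1/2$.

Let $D>0$, and let $p_1,\dots,p_N$ be the nonzero entries of $P$ in $H$. The other cells contain no edge, so $A(H)\le N$. Take any $q_i\in[0,1]$ with sum $A(H)$, and let $L=\sum_i\mathrm{KL}(q_i\|p_i)$ be the relative entropy of the two product measures. The tail event has probability at least $1/2$ under the $q_i$. The data processing inequality therefore gives $L\ge\frac12\sig(H)-\ln2$, so $\sig(H)\le2+2L$.

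Set $\kappa=1/2$ in the simple model. First choose $q_i=p_i+\theta(1-p_i)$, where $\theta=D/(N-\mu)\le D/(\kappa N)$. By convexity,
$$L\le\theta\sum_i\ln(1/p_i)\le(D/\kappa)\max_i\ln(1/p_i).$$
In the refined model $p_i\ge\kappa/m$, so this proves both linear bounds. Next choose $q_i=p_i(1+D/\mu)$. This is always admissible in the simple model, and it is admissible in the refined model if $D\le\kappa\mu$. It gives
$$L\le\sum_i\frac{(q_i-p_i)^2}{p_i(1-p_i)}\le\frac{D^2}{\kappa\mu}.$$
In the refined model with $D>\kappa\mu$, the quadratic bound follows from the linear one. \qed
\end{proof}

Let $\Lambda=\max_H|M(H)|$ be the cut norm of $M$. Alon and Naor \cite{AN} give a deterministic polynomial time algorithm that finds $H$ with $|M(H)|=\Omega(\Lambda)$. The lower bounds on $\Lambda$ below follow a standard discrepancy argument \cite{ES}.

\begin{lemma}\label{cut}
In both models, a bicluster with $\ell(H)=\Omega(\Lambda^2/m)$ can be found in polynomial time. Moreover, $\Lambda=\Omega(m/(1+\sqrt d))$ in the simple model and $\Lambda=\Omega(m/\sqrt\Delta)$ in the refined model.
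\end{lemma}
\begin{proof}
Let $S\times T$ be the output of the Alon--Naor algorithm. The four blocks formed from $S$, $T$ and their complements have total excess 0. So one of them has excess at least $|M(S\times T)|/3$, and it has at most $m$ edges.

Now assume $|V_1|=\eta$. Choose $T\subseteq V_2$ uniformly at random and put $Y_u=M(\{u\}\times T)$. Then $2Y_u=\sum_vM_{uv}+\sum_v\xi_vM_{uv}$, with independent uniform signs $\xi_v$. By symmetry and Khintchine's inequality,
$$\mathbb E|Y_u|=\Omega\Big(\max\Big\{\Big|\sum_vM_{uv}\Big|,\sqrt{d_u}\Big\}\Big).$$
Splitting the rows by the sign of $Y_u$ shows that $\sum_u|Y_u|\le2\Lambda$. In the simple model $\sum_vM_{uv}=d_u-d$. Whether or not $d_u\ge d/2$, we get $\mathbb E|Y_u|=\Omega(\min\{d,\sqrt d\})$, and we sum over the $\eta$ rows. In the refined model we use $\sum_u\sqrt{d_u}\ge m/\sqrt\Delta$. \qed
\end{proof}

\subsection{The Simple Model}

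\begin{theorem}\label{algsimple}
In the simple model, a deterministic polynomial time algorithm finds a bicluster of significance
$$\Omega\left(\max\left\{\frac m{1+d},\ \frac{\OPT^2}{m\ln^2(1/p)}\right\}\right).$$
Its approximation ratio is $O((1+\sqrt d)\ln(1/p))$, which is $O(\sqrt n)$.
\end{theorem}
\begin{proof}
A single edge shows that $\Lambda\ge1/2$, so $\OPT=O(\Lambda\ln(1/p))$ by Lemma \ref{tail}. Both guarantees now follow from Lemma \ref{cut}, and the ratio is $O((m/\Lambda)\ln(1/p))=O((1+\sqrt d)\ln(1/p))$. Finally, $d\le pn$, $\sqrt p\ln(1/p)\le1$ and $p\ge n^{-2}$. \qed
\end{proof}

For example, let $p$ be constant and let $\OPT\ge Cn^{3/2}$ for a large constant $C$. Then the output has significance $\Omega(C^2n)$, and it survives a Bonferroni correction for all $2^n$ choices of $(S,T)$.

\subsection{The Refined Model}

Here every row and column of $M$ sums to zero, so complementing just one side turns a deficit into an excess. To profit from this we must keep the other side small. We use a theorem of Nemirovski, Roos and Terlaky \cite{NRT}. Let $Q_1,\dots,Q_k$ ($k\ge2$) be positive semidefinite with a positive definite sum. Then any quadratic form can be maximized subject to $z^\top Q_iz\le1$ for all $i$, within a factor $O(\log k)$, in randomized polynomial time.

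\begin{theorem}\label{algrefined}
In the refined model, a randomized polynomial time algorithm finds a bicluster of significance
$$\Omega\left(\max\left\{\frac m\Delta,\ \frac{\OPT^{3/2}}{m^{1/2}\log^{7/2}n}\right\}\right).$$
Its approximation ratio is $O(\Delta^{1/3}\log^{7/3}n)$.
\end{theorem}
\begin{proof}
Write $\vol(S)=\sum_{u\in S}d_u$. For all integers $1\le a,b\le m$, approximately maximize $f^\top Mg$ subject to
$$f_u^2\le1,\qquad g_v^2\le1,\qquad\sum_ud_uf_u^2\le a,\qquad\sum_vd_vg_v^2\le b.$$
Replace each of $f,g$ by its positive or negative part, so as to maximize $|f^\top Mg|$. This loses a factor of at most 4 and leaves feasible vectors with entries in $[0,1]$. For $s,t\in[0,1]$ let $S_s=\{u:f_u>s\}$ and $T_t=\{v:g_v>t\}$. The candidates are the polynomially many biclusters
$$S_s\times T_t,\qquad S_s\times(V_2\setminus T_t),\qquad(V_1\setminus S_s)\times T_t,$$
together with the one from Lemma \ref{cut}. Output the candidate with the largest value of $\ell$, and call this value $R$. By Lemma \ref{cut}, $R=\Omega(m/\Delta)=\Omega(1)$.

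The first two biclusters displayed have opposite excesses, and each has at most $\vol(S_s)$ edges. Hence $M(S_s\times T_t)^2\le2R\,\vol(S_s)$. The first and third give the same bound with $\vol(T_t)$. Thus
$$|M(S_s\times T_t)|\le\sqrt{2R}\,\big(\vol(S_s)\vol(T_t)\big)^{1/4}\le\sqrt{2R}\,\frac{(ab)^{1/4}}{\sqrt{st}},$$
and
$$|f^\top Mg|=\left|\int_0^1\!\!\int_0^1M(S_s\times T_t)\,ds\,dt\right|\le4\sqrt{2R}\,(ab)^{1/4}.$$

Let $S^*\times T^*$ be optimal, with excess $D$ and mean $\mu$. We may assume $D>0$, as otherwise $\OPT\le\ln2$. For $a=\vol(S^*)$ and $b=\vol(T^*)$ the indicator vectors of $S^*$ and $T^*$ are feasible, so $D=O(\sqrt R\,(ab)^{1/4}\log n)$. Also $\mu\ge\kappa ab/m$ by (\ref{fit}). Since $\min\{D,D^2/\mu\}\le D^{4/3}\mu^{-1/3}$, Lemma \ref{tail} gives
$$\OPT=O(R^{2/3}m^{1/3}\log^{7/3}n).$$
Together with $R=\Omega(m/\Delta)$, this proves both claims. \qed
\end{proof}

\section{Doing Better is Hard}

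We start from two known results. The first follows from the 2-to-2 Games Theorem, after complementing the graph and adding isolated vertices.

\begin{lemma}\label{kms}{\bf(\cite{KMS1,KMS2})}
For every $\zeta>0$, it is $\mathsf{NP}$-hard to distinguish graphs on $N$ vertices with a clique of size $N/8$ from those with no clique larger than $\zeta N$. One may take $N$ to be a power of two.
\end{lemma}

SSEH \cite{RS} states that for every $\xi>0$ there is a $\rho>0$ for which it is $\mathsf{NP}$-hard to distinguish the following two kinds of regular weighted graphs. In the first, some set consisting of a $\rho$ fraction of the vertices has edge expansion at most $\xi$. In the second, all such sets have expansion at least $1-\xi$.

\begin{lemma}\label{man}{\bf(\cite[Lemma 9]{Man})}
Assume SSEH. For every $\zeta>0$, it is $\mathsf{NP}$-hard to distinguish bipartite graphs with $N$ vertices per side that contain $K_{(1/2-\zeta)N,(1/2-\zeta)N}$ from those that contain no $K_{\zeta N,\zeta N}$.
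\end{lemma}

\subsection{A Technical Lemma}

Like Tan's $\{\gamma,\{\alpha,\beta\}\}$-product \cite{Tan}, our reduction replaces weights by two-valued entries. We must also preserve the density or the degrees exactly, since they determine the null model. For this we combine bit-by-bit rounding \cite{BS} with rounding along cycles \cite{GKPS}. Below, $\|\cdot\|$ is the spectral norm, $J$ is an all-ones matrix, and a matrix is {\it dyadic} if its entries are given by finite binary expansions.

\begin{lemma}\label{round}
Fix $\epsilon>0$. Let $B\in[0,1]^{\eta\times\eta}$ be dyadic, with an integer total sum and with all row and column sums at most an integer $b$. In deterministic polynomial time one can find a $0/1$ matrix $A$ with $\|A-B\|=O(\eta^\epsilon\sqrt b)$ that preserves the total sum and every integer row or column sum of $B$.
\end{lemma}
\begin{proof}
Append a column and a row, with entries in $[0,1)$ and a zero in the corner, that raise each original row and column sum to its ceiling. All row and column sums are now integers. The procedure below preserves these sums and never changes a zero entry. This implies the claims about sums.

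Suppose all entries are multiples of $2^{-j}$, with $j\ge1$. The odd multiples form a bipartite graph in which all degrees are even and every original vertex has degree at most $2^jb$. Split its edges into simple cycles. Label each cycle alternately by $\pm1$, and multiply its labels by an independent uniform sign. Add $2^{-j}$ times the labels to the matrix. The sums are unchanged, and all entries become multiples of $2^{1-j}$ in $[0,1]$.

Let $Z$ be the matrix of labels on the original rows and columns, and let $g=\lceil1/\epsilon\rceil$. Expand $\mathrm{tr}(ZZ^\top)^g$ over closed walks of length $2g$. A walk has nonzero expectation only if it takes an even number of steps on each cycle, so it uses at most $g$ cycles. A step onto a new cycle has at most $2^jb$ choices. Any other step has at most $2g$ choices, since a cycle has at most two edges at a vertex. Therefore
$$\mathbb E\,\mathrm{tr}(ZZ^\top)^g\le\eta\,4^g(2^jb)^g(2g)^{2g}.$$
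There are polynomially many walks, so the method of conditional expectations finds signs for which the trace obeys this bound. Then $\|Z\|=O(\eta^\epsilon\sqrt{2^jb})$. Repeat for decreasing $j$. The total error is $\sum_jO(2^{-j/2}\eta^\epsilon\sqrt b)$. \qed
\end{proof}

For a matrix $W$, put $\sigma_W(H)=W(H)^2/|H|$ if $W(H)>0$, and $\sigma_W(H)=0$ otherwise. Let $\sigma(W)=\max_H\sigma_W(H)$. We plant $W$ in a corner of a larger graph and cancel its sums by a correction spread thinly over the whole graph. Cancelling all row and column sums costs more than cancelling the total, and this accounts for the two exponents.

\begin{lemma}\label{embed}
Fix $\epsilon>0$ and $h\in\{1,2\}$. Let $W\in[-1,1]^{r\times r}$ be dyadic, let $\eta\ge r$ be a power of two, and let $1\le d\le\eta/4$ be an integer. Put
$$p=d/\eta,\qquad\beta=pr^2(r/\eta)^h+\eta^{1+\epsilon}.$$
In deterministic time polynomial in $\eta$ and the size of $W$, one can build a graph with $\eta$ vertices per side and density exactly $p$, which is $d$-regular if $h=1$, such that in the simple model:

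1. $\sig(H)\le p\,\sigma_W(H_0)+O(\beta)$ for every $H$, where $H_0=H\cap([r]\times[r])$;

2. $\OPT\ge p\,\sigma(W)/256-O(\beta)$.
\end{lemma}
\begin{proof}
Let $\hat W$ be $W$ padded with zeros to size $\eta\times\eta$. If $h=2$, let $X=\hat W-wJ$, where $w$ is the average entry of $\hat W$. Then $X$ has total sum zero, and $\|wJ\|\le r^2/\eta$. If $h=1$, let $X=\Pi^\top W\Pi$, where $\Pi$ is the $r\times\eta$ matrix $[\,I\ \ 0\,]-J/\eta$. The rows of $\Pi$ sum to zero, so all row and column sums of $X$ vanish. The columns of $\Pi$ have $\ell_1$-norm at most 2. Also $\|J/\eta\|=\sqrt{r/\eta}$ here, and $\|W\|\le r$. In both cases, then,
$$|X_{uv}|\le4,\qquad\|X-\hat W\|\le3r(r/\eta)^{h/2}.$$
Apply Lemma \ref{round} to $B=p(J+X/4)$, with $b=2d$ and exponent $\epsilon/2$. The resulting graph has the required density and degrees, and
$$M=\tfrac p4\hat W+Z\qquad\text{with}\qquad\|Z\|^2/p=O(\beta).$$
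Since $|Z(H)|\le\|Z\|\sqrt{|H|}$ and $|H_0|\le|H|$, Lemma \ref{tail} gives
$$\sig(H)\le2+\tfrac p2\sigma_W(H_0)+8\|Z\|^2/p.$$
This proves the first claim.

If $\|Z\|\ge\frac p8\sqrt{\sigma(W)}$, then $p\,\sigma(W)=O(\beta)$ and the second claim is trivial. Otherwise let $H$ attain $\sigma(W)$. Then $pW(H)/8\le M(H)\le3pW(H)/8$. Hence $A(H)\le2p|H|$ and $\ell(H)\ge p\,\sigma(W)/256$. \qed
\end{proof}

\subsection{Constant Factors}

Tan's reduction from CLIQUE takes two copies of the vertex set, rewards the diagonal and penalizes non-edges. This gives no gap for $\sigma$, because every clique scores 1. We keep the two copies and the penalty, but reward $I+J/N$ and take tensor powers.

\begin{theorem}\label{nphard}
MSB is $\mathsf{NP}$-hard to approximate within any constant factor, in both models, even on regular graphs of density $1/4$. For any $\epsilon>0$, no deterministic polynomial time algorithm achieves ratio $2^{\log^{1-\epsilon}n}$ unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\mathrm{polylog}\,n})$.
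\end{theorem}
\begin{proof}
Take a graph from Lemma \ref{kms} with vertex set $V$ and $\zeta=48^{-2}$. Let $Q=I+J/N$. We first show that if $|X\cap Y|\le\zeta N$, then the submatrix $Q[X,Y]$ has norm at most $17/16$. Let $f,g$ be unit vectors supported on $X,Y$. Let $f_0,g_0$ be their restrictions to $X\cap Y$, and let $f_1,g_1$ be the remainders. Then
$$f^\top Qg\le\|f_0\|\|g_0\|+(\sqrt\zeta+\|f_1\|)(\sqrt\zeta+\|g_1\|)\le1+3\sqrt\zeta=17/16.$$

Call $x,y\in V^k$ {\it compatible} if $x_i$ and $y_i$ are equal or adjacent for every $i$. Let $\lambda=(2N)^{-k}$. Define $W_{xy}=\lambda\,(Q^{\otimes k})_{xy}$ for compatible pairs, and $W_{xy}=-1$ for the others. If $C$ is a clique of size $N/8$, then $C^k\times C^k$ shows that $\sigma(W)\ge\lambda^2(18/16)^{2k}$.

Suppose instead that no clique is larger than $\zeta N$. The positive entries of $W$ sum to at most 1, so $W(S\times T)>0$ forces all pairs in $S\times T$ to be compatible. Let $X_i,Y_i$ be the projections of $S,T$ to coordinate $i$. Each $X_i\cap Y_i$ is a clique, and $W[S,T]$ is a submatrix of $\lambda\bigotimes_iQ[X_i,Y_i]$. Hence $\sigma(W)\le\lambda^2(17/16)^{2k}$.

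Repeating every row and column $L$ times multiplies $\sigma$ by exactly $L^2$. For the upper bound, suppose a submatrix uses fractions $f_x,g_y$ of the copies. Put each $x$ in $S$ and each $y$ in $T$ independently with these probabilities. Then
$$f^\top Wg=\mathbb E\,W(S\times T)\le\sqrt{\sigma(W)}\;\mathbb E\sqrt{|S||T|}\le\sqrt{\sigma(W)\|f\|_1\|g\|_1}.$$

Let $z=(2N^2)^{2k}$, and enlarge $W$ in this way to order $r=z^3$. The two bounds on $\sigma$ become $(18/16)^{2k}z^5$ and $(17/16)^{2k}z^5$. Apply Lemma \ref{embed} with $h=1$, $\eta=z^4$, $p=1/4$ and exponent $1/4$, so that $\beta=O(z^5)$. For large $k$, the values of $\OPT$ in the two cases differ by a factor $\Omega((18/17)^{2k})$, with an absolute implied constant. The reduction takes time $N^{O(k)}$. Take $k$ to be a large constant for the first claim, and a large constant power of $\log N$ for the second. \qed
\end{proof}

\subsection{The Exponents $1/2$ and $1/3$}

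We amplify Lemma \ref{man} by the randomized graph product \cite{BeS}, as is done in \cite{Man}. Recall that $\mathsf{NP\subseteq BPP}$ implies $\mathsf{RP=NP}$.

\begin{lemma}\label{gap}
Assume SSEH and $\mathsf{RP\ne NP}$, and fix an integer $j\ge3$. Consider matrices $W\in\{-1,t^{-2}\}^{r\times r}$, where $t$ is a power of two and $r=t^j$. No randomized polynomial time algorithm distinguishes the following cases.

{\rm Yes:} some submatrix of area $r^2/t^4$ has only positive entries. In particular, $\sigma(W)\ge r^2/t^8$.

{\rm No:} $W(H)\le r$ for all $H$. In particular, $\sigma(W)\le r$.
\end{lemma}
\begin{proof}
Use Lemma \ref{man} with $\zeta=2^{-j}$. Let $t=2^k$ be the least power of two with $t\ge N$, so that $r=\zeta^{-k}$. Sample $r$ independent uniform $k$-tuples of vertices on each side. Give a pair of tuples weight $t^{-2}$ if they span a biclique, and weight $-1$ otherwise.

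If the large biclique exists, each of its sides contains at least $r(3/8)^k$ tuples in expectation. With probability $1-o(1)$, each contains at least $r4^{-k}=r/t^2$.

Suppose there is no $K_{\zeta N,\zeta N}$. A fixed set of fewer than $\zeta N$ vertices on one side contains $t$ of the tuples with probability at most $\binom rt\zeta^{kt}\le1/t!$. There are at most $2^{N+1}$ such sets. So with probability $1-o(1)$, every $t\times t$ submatrix has an entry $-1$. By averaging, if $|S|,|T|\ge t$, then at least a $t^{-2}$ fraction of $S\times T$ is negative, and $W(S\times T)\le0$. Every other submatrix has weight at most $t^{-2}\cdot tr\le r$. \qed
\end{proof}

The next theorem matches the guarantees of Theorems \ref{algsimple} and \ref{algrefined} at every polynomial scale of $\OPT$ between $\eta$ and $m$.

\begin{theorem}\label{tight}
Assume SSEH and $\mathsf{RP\ne NP}$. Fix $\delta\in(0,1]$, $\theta\in(0,1)$ and a sufficiently small $\epsilon>0$. Consider the simple model on graphs with $\eta$ vertices per side and $d=\lceil\eta^\delta/4\rceil$, and put $K=\eta d^\theta$. No randomized polynomial time algorithm distinguishes $\OPT\ge K\eta^{-\epsilon}$ from
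$$\OPT\le\eta^\epsilon\max\{\eta,\,K^2/m\}.$$
On $d$-regular graphs, none distinguishes $\OPT\ge K\eta^{-\epsilon}$ from
$$\OPT\le\eta^\epsilon\max\{\eta,\,K^{3/2}/m^{1/2}\}.$$
\end{theorem}
\begin{proof}
Take $W$ from Lemma \ref{gap}, with $j$ large. Let $\eta$ be the least power of two with $\eta d^{(\theta-1)/2}\ge r$. Then $r\le\eta\le r^2$ and $r=\Theta(\eta d^{(\theta-1)/2})$. Consequently $pr^2=\Theta(K)$ and $(r/\eta)^2=\Theta(K/m)$. Apply Lemma \ref{embed} with exponent $1/j$, taking $h=2$ for the first claim and $h=1$ for the second. We have
$$\beta=O\big(K(K/m)^{h/2}+\eta^{1+1/j}\big).$$
In the No case, $\OPT\le pr+O(\beta)=O(\beta)$, which is within the stated bound if $1/j<\epsilon$. In the Yes case, $\OPT\ge\Omega(K\eta^{-8/j})-O(\beta)$. Both $K/m$ and $\eta/K$ are of the order of fixed negative powers of $\eta$. So for large $j$ the first term dominates, and $\OPT\ge K\eta^{-\epsilon}$. \qed
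\end{proof}

Taking $\theta=1/2$ in the first claim and $\theta=1/3$ in the second makes each maximum equal to $\eta$. This gives the following.

\begin{corollary}\label{exponents}
Assume SSEH and $\mathsf{RP\ne NP}$, and fix $\delta\in(0,1]$ and $\epsilon>0$. On graphs with $d=\Theta(\eta^\delta)$, no randomized polynomial time algorithm approximates MSB within $d^{1/2-\epsilon}$ in the simple model, or within $\Delta^{1/3-\epsilon}$ in the refined model. In particular, the ratios $n^{1/2-\epsilon}$ and $n^{1/3-\epsilon}$, respectively, are not achievable.
\end{corollary}

\section{Two Applications}

We now compare MSB with two of the problems in \cite{Tan}.

\subsection{The Proxy is Harder than the $p$-Value}

\begin{theorem}\label{proxy}
Assume SSEH and $\mathsf{RP\ne NP}$. For any $\epsilon>0$, no randomized polynomial time algorithm approximates $\max_H(-\ln p^*(H))$ within $n^{1-\epsilon}$, even on graphs of density exactly $1/4$.
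\end{theorem}
\begin{proof}
For $p=1/4$ we have $-\ln p^*(H)=(A(H)-q|H|)\ln3$, where $q=\log_3(3/2)=0.369\ldots$ Take $W$ from Lemma \ref{gap}, with $j$ and $t$ large. Choose a dyadic $q'$ with $t^{-2}/16\le q-q'\le t^{-2}/8$. Form a matrix $B$ from four $r\times r$ blocks. The first is $q'J+W/4$, whose entries lie in $[0.1,3/8]$; call its average $w$. The others are constant, with entries $5/16$, $5/16$ and $3/8-w$. Then $B$ has average $1/4$. Lemma \ref{round} gives a graph of that density with $Z=A-B$ satisfying $\|Z\|=O(t\sqrt r)$.

In the No case, every $H$ has
$$A(H)-q|H|\le r/4-|H|/(16t^2)+\|Z\|\sqrt{|H|}\le r/4+4t^2\|Z\|^2=O(t^4r).$$
In the Yes case, the positive submatrix has $A(H)-q|H|\ge r^2/(8t^6)-r\|Z\|=\Omega(r^2/t^6)$. The gap is $\Omega(r^{1-10/j})$, and $n=4r$. \qed
\end{proof}

\subsection{Beating $\sqrt n$ is Equivalent to Beating $n$ for $\{-1,1\}$-MWEB}

This subsection uses no complexity assumption, and all its algorithms are randomized. We first show that any polynomial improvement for $\{-1,1\}$-MWEB yields a much better ratio on instances with a heavy optimum. The proof uses the sampling method for dense problems \cite{AKK,GGR}.

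\begin{lemma}\label{sample}
Suppose $\{-1,1\}$-MWEB has a polynomial time $O(n^{1-\epsilon})$-approximation, where $0<\epsilon\le1$, and let $C=2+10/\epsilon$. Fix $\gamma>0$ and put $\alpha=n^{-\gamma}$. Let $X\in[-1,1]^{a\times b}$ be rational, with $a,b\le n$, and suppose it has a submatrix of weight at least $\alpha ab$. Then a submatrix of weight at least $\alpha^Cab$ can be found with probability $1-o(1)$, in time polynomial in $n$ and the size of $X$.
\end{lemma}
\begin{proof}
Let $r=\lceil\alpha^{-5/\epsilon}\rceil$. Sample $r$ rows and $r$ columns uniformly with replacement, obtaining a matrix $\hat X$. Let $W$ have independent $\pm1$ entries with means $\hat X_{ij}/2-\alpha/4$. By Hoeffding's inequality and a union bound over $4^r$ submatrices, with probability $1-o(1)$ every $H$ satisfies
\begin{equation}\label{noise}
\left|W(H)-\hat X(H)/2+\alpha|H|/4\right|\le2\sqrt{r|H|}\le\alpha|H|/8+8r/\alpha.
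\end{equation}
The sampled part of the heavy submatrix has $\hat X$-weight with mean at least $\alpha r^2$ and variance $O(r^3)$. So this weight is at least $7\alpha r^2/8$ with probability $1-o(1)$. By the first inequality in (\ref{noise}), its $W$-weight is then at least $\alpha r^2/8$. The assumed algorithm, repeated enough times, returns $H=S\times T$ with $W(H)=\Omega(\alpha r^{1+\epsilon})=\Omega(\alpha^{-4}r)$. Hence $|S|,|T|=\Omega(\alpha^{-4})$, and (\ref{noise}) gives $\hat X(H)\ge\alpha|H|/4$.

It remains to transfer $H$ back to $X$. For a nonempty multiset $U$ of rows of $X$, let $\Gamma_\tau(U)$ be the set of columns whose average over $U$ is at least $\tau$. Fix $\tau=\Theta(\alpha)$. We claim that with probability $1-o(1)$, for all $U$ simultaneously, the number of sampled columns in $\Gamma_\tau(U)$, counted with multiplicity, is at most
\begin{equation}\label{count}
2r|\Gamma_{\tau/2}(U)|/b+O(\alpha^{-2}\log^2n).
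\end{equation}
Indeed, by Hoeffding's inequality, some multiset $U_0$ of $k=O(\alpha^{-2}\log n)$ rows has the same average as $U$ in every column, up to $\tau/4$. Then $\Gamma_\tau(U)\subseteq\Gamma_{3\tau/4}(U_0)\subseteq\Gamma_{\tau/2}(U)$. There are at most $n^k$ choices of $U_0$, and a binomial variable $Y$ satisfies $\Pr\{Y\ge2\mathbb EY+y\}\le e^{-y}$. A union bound proves the claim. The same definition and claim apply with rows and columns exchanged.

View $S$ as a multiset of rows of $X$. As entries are at most 1, at least $\alpha|T|/8=\Omega(\alpha^{-3})$ sampled columns lie in $\Gamma_{\alpha/8}(S)$. By (\ref{count}), the set $T'=\Gamma_{\alpha/16}(S)$ has size at least $b/r$. The average of $S\times T'$ is at least $\alpha/16$, so at least $\alpha|S|/32$ sampled rows lie in $\Gamma_{\alpha/32}(T')$. In the same way, $S'=\Gamma_{\alpha/64}(T')$ has size at least $a/r$. Thus $X(S'\times T')\ge\alpha ab/(64r^2)\ge\alpha^Cab$ for large $n$. \qed
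\end{proof}

\begin{theorem}\label{equiv}
For randomized polynomial time algorithms, the following are equivalent.

(a) For some $\epsilon>0$, $\{-1,1\}$-MWEB can be approximated within $O(n^{1-\epsilon})$.

(b) For some $\epsilon>0$, MSB in the simple model can be approximated within $O(n^{1/2-\epsilon})$.

\noindent Statement (a) also follows from an $O(n^{1/3-\epsilon})$-approximation for MSB in the refined model.
\end{theorem}
\begin{proof}
We first derive (a). Let $(c,h)=(1/2,2)$ for the simple model and $(c,h)=(1/3,1)$ for the refined model. Suppose MSB has ratio $O(n^{c-\epsilon})$, where $0<\epsilon\le c$, and put $\gamma=\epsilon/4$. Let $W$ be a $\pm1$ matrix with optimum $\omega>0$, padded with entries $-1$ to size $r\times r$. Let $S\times T$ be optimal, say with $|S|\le|T|$. Some row has at least $\max\{|T|/2,\omega/|S|\}\ge\sqrt{\omega/2}$ positive entries. So if $\omega\le r^{2-\gamma}$, the best solution inside a single row or column has ratio $O(r^{1-\gamma/2})$.

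Otherwise $\sigma(W)\ge r^{2-2\gamma}$. Apply Lemma \ref{embed} with $p=1/4$, exponent $\gamma$, and $\eta^{1+c}=\Theta(r^2)$. Then $\beta=O(\eta^{1+\gamma})$ and $\OPT=\Omega(\eta^{1+c-2\gamma})$. The algorithm for MSB returns $H$ with $\sig(H)=\Omega(\eta^{1+2\gamma})$. Hence $W(H_0)\ge\sigma_W(H_0)=\Omega(\eta)=\Omega(r^{4/3})$, and $H_0$ has ratio $O(r^{2/3})$. Taking the better of the two solutions proves (a).

Now assume (a), and let $C$ be as in Lemma \ref{sample}. Let $\gamma>0$ be a small constant and let $n$ be large. Write $x\approx y$ if $n^{-O(\gamma)}\le x/y\le n^{O(\gamma)}$, with absolute implied constants. We run the algorithm of Theorem \ref{algsimple} and a second algorithm described below, and keep the better output.

Suppose the first algorithm misses the ratio $n^{1/2-\gamma}$. By Lemmas \ref{tail} and \ref{cut},
$$n^{1/2-\gamma}\Lambda^2/m=O(\OPT),\quad\OPT=O(\Lambda\log n),\quad\Lambda=\Omega\big(m/(1+\sqrt d)\big).$$
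Since $d\le n$, these bounds force $d\approx n$, $m\approx n^2$, $p\approx1$ and $\Lambda\approx\OPT\approx n^{3/2}$. Let $H^*=S^*\times T^*$ be optimal, with excess $D\le\Lambda$. The linear bound of Lemma \ref{tail} gives $D\approx n^{3/2}$. The quadratic bound, with $D\le|H^*|$, then gives $|H^*|\approx n^{3/2}$.

We locate $H^*$ approximately by Grothendieck factorization, which Tropp \cite{Tro} used for column selection. Consider the semidefinite program
$$\text{minimize }\sum_ux_u+\sum_vy_v\quad\text{subject to}\quad
\begin{pmatrix}\mathrm{diag}(x)&-M\\-M^\top&\mathrm{diag}(y)\end{pmatrix}\succeq0.$$
Its dual maximizes $2\sum M_{uv}\langle f_u,g_v\rangle$ over unit vectors. By Grothendieck's inequality (see \cite{AN}), the common value is at most $8K_G\Lambda$, where $K_G<1.79$. So we can compute a feasible $(x,y)$ of value at most $15\Lambda$. Feasibility gives $x,y\ge0$ and
$$M(S\times T)^2\le\Big(\sum_{u\in S}x_u\Big)\Big(\sum_{v\in T}y_v\Big)\qquad\text{for all }S,T.$$

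Sort the rows by decreasing $x_u$ and the columns by decreasing $y_v$. Put $z=(60\Lambda/D)^2\approx1$. Let $S'$ be the first $\lceil z|S^*|\rceil$ rows, or all rows if there are fewer, and define $T'$ likewise. A row outside $S'$ has $x_u\le15\Lambda/(z|S^*|)$. Therefore
$$|M((S^*\setminus S')\times T^*)|\le15\Lambda/\sqrt z=D/4.$$
The same bound holds for $(S^*\cap S')\times(T^*\setminus T')$. So $S'\times T'$ contains a bicluster of excess at least $D/2$, while $|S'||T'|\approx n^{3/2}$. Thus $M[S',T']$ satisfies the hypothesis of Lemma \ref{sample} with $\alpha=n^{-c_0\gamma}$, for an absolute constant $c_0$.

The second algorithm applies Lemma \ref{sample} to every pair of prefixes of the two orders. On $(S',T')$ it finds $H$ with $M(H)\ge\alpha^C|S'||T'|$, and so
$$\sig(H)\ge\ell(H)\ge\alpha^{2C}|S'||T'|/2\ge\OPT\cdot n^{-O(C\gamma)}.$$
Since $C$ does not depend on $\gamma$, this ratio is below $n^{1/2-\gamma}$ when $\gamma$ is small enough. This proves (b). \qed
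\end{proof}

\section{Concluding Remarks}

Under SSEH and $\mathsf{RP\ne NP}$, the optimal approximation exponent is 1 for the SAMBA proxy, $1/2$ for the exact $p$-value in the simple model, and $1/3$ in the refined model with condition (\ref{fit}). By Theorem \ref{equiv}, the last two conclusions also hold under any other assumption that makes $\{-1,1\}$-MWEB $n^{1-\epsilon}$-inapproximable for randomized algorithms. We end with three questions.

1. SAMBA takes $P_{uv}$ to be the fraction of graphs with the observed degrees that contain the edge $(u,v)$. Our lower bounds for the refined model apply to this choice, since it equals $p$ on regular graphs. Theorem \ref{algrefined} applies only when (\ref{fit}) holds. Can that condition be dropped for this $P$?

2. Does statement (a) of Theorem \ref{equiv} also improve the exponent $1/3$?

3. Our algorithms may return a bicluster that covers a constant fraction of the matrix. How does the optimal exponent change if the area is limited to $n^s$, for $1<s<2$?

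\end{document}
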